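# Provably Learning Plackett–Luce Models from Corrupted Rankings with Dimension-Free and Near-Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The Plackett–Luce (PL) model is a standard model of ranked preferences, but the people who supply rankings can be careless or strategic. Suppose an adversary replaces an $\epsilon$ fraction of the rankings of $n$ items. For the Mallows model, there is an efficient learner whose error does not grow with $n$. To our knowledge, no such learner is known for the PL model, even with bounded utilities. We propose the PL-**BC** algorithm, which reduces a ranking to independent **B**locks and to bits that record **C**rossings between adjacent blocks. For arbitrary utilities, PL-BC runs in polynomial time on $\widetilde O(n/\epsilon^2)$ rankings and returns a PL model with total variation error $O(\epsilon\log(1/\epsilon))$. The sample size is optimal up to logarithmic factors. The error is within a factor $O(\log\log(1/\epsilon))$ of a statistical query lower bound that we also prove.

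## 1 Introduction

The Plackett–Luce model (Luce, 1959; Plackett, 1975) extends the Bradley–Terry model from pairs to complete rankings. It is used in voting, discrete choice, learning to rank and reward modeling. In these applications, a coalition may coordinate its reports in order to move the fitted model. Ideally, a coalition holding an $\epsilon$ fraction of the reports could change the fitted probability of any event by only about $\epsilon$, however many items there are. Three obstacles stand in the way: **dimension**, **dependence** and **dynamic range**.

**Dimension.** One false ranking affects all items at once. Suppose the items form $n/2$ well-separated pairs, each ordered by a fair coin. By repeating a single ranking, the adversary shifts the frequency of every pair by $\epsilon/2$. A model that fits these frequencies has total variation (TV) error $\Omega(\min\{1,\epsilon\sqrt n\})$. Efficient algorithms avoid this accumulation for Gaussians and product distributions (Diakonikolas et al., 2016), high-temperature Ising models (Diakonikolas et al., 2021) and the Mallows model (Liu and Moitra, 2023). Work on corrupted Bradley–Terry data (Agarwal et al., 2020; Bukharin et al., 2024) bounds parameter error when individual comparisons are corrupted, and gives no such guarantee for the law of a ranking.

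**Dependence.** The comparisons within a PL ranking are dependent, and their covariance depends on the unknown parameters. Pairwise probabilities can also understate an event. An item of weight $x\ll1/\log n$ among items of unit weight beats a given rival with probability about $x$, but avoids last place with probability about $x\log n$.

**Dynamic range.** Even on clean data, standard guarantees deteriorate with the range of the utilities (Hajek et al., 2014; Seshadri et al., 2020). With unrestricted utilities, every product distribution on $\lfloor n/2\rfloor$ bits is a limit of PL models. For that special case, Diakonikolas et al. (2016) obtained error $O(\sqrt{\epsilon\log(1/\epsilon)})$, and error $O(\epsilon\log(1/\epsilon))$ was reached only recently by Arulandu et al. (2025).

**Our Motivation.** Mallows and PL are the two classical ranking models, and dimension-free robustness has been established only for the first. This leaves the following question.

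> **Q:** *Is every PL model efficiently learnable from adversarially corrupted rankings, with TV error nearly linear in $\epsilon$ and independent of the number of items?*

### 1.1 Our Contributions

We show that the answer is yes. Our PL-BC algorithm returns a PL model with TV error $O(\epsilon\log(1/\epsilon))$ from $\widetilde O(n/\epsilon^2)$ rankings, with no assumption on the utilities (Theorem 1). We also show that statistical query algorithms of polynomial complexity cannot reach error $o(\epsilon\log(1/\epsilon)/\log\log(1/\epsilon))$ (Theorem 2).

The main ingredient is a description of the TV geometry of the PL family. The items of any PL model can be partitioned into blocks with two properties. Within the blocks, the likelihood ratio has a linear expansion with absolute constants (Proposition 1). Between the blocks, one bit per adjacent pair captures the rest of the TV distance up to a constant factor (Proposition 2).

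## 2 Preliminaries

**Plackett–Luce model.** Utilities $\theta\in\mathbb R^n$ define weights $w_i=e^{\theta_i}$, and we write $w(A)=\sum_{i\in A}w_i$. A ranking $\sigma\sim P_\theta$ is drawn from the top down. At step $h$, with $S_h$ the set of unranked items, $\sigma_h$ has law $\pi_h(i)=w_i/w(S_h)$ on $S_h$.

**Exponential clocks.** Equivalently, $\sigma$ sorts independent clocks $T_i\sim\mathrm{Exp}(w_i)$ in increasing order. Given $\sigma$, the waiting times between rings are independent exponentials with means $1/w(S_h)$. The restriction of $\sigma$ to a subset is again PL, and restrictions to disjoint subsets are independent.

**Crossing probability.** For disjoint nonempty sets $A,A'$, let $\chi_\theta(A,A')$ be the probability that some item of $A'$ precedes some item of $A$. Conditioning on the first ring in $A'$ gives
$$\chi_\theta(A,A')=\int_0^1\Big[1-\prod_{i\in A}\big(1-u^{w_i/w(A')}\big)\Big]du.\tag{1}$$
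The integrand is monotone and lies in $[0,1]$, so Riemann sums evaluate it efficiently. The *computed value* of $\chi_\theta$ means a fixed upper Riemann sum with error at most $\epsilon/n$.

**Notation.** The letters $C,c$ denote positive absolute constants that may change between occurrences. For a random variable, $\|X\|_p$ is the $L^p$ norm and $\|X\|_{\psi_1}=\sup_{p\ge1}\|X\|_p/p$. The product distribution on bits with mean vector $p$ is $\mathrm{Ber}(p)$. Real arithmetic has unit cost.

## 3 Our PL-BC Algorithm

This section first decomposes a ranking into three simpler views. It then gives one convex objective that estimates each view, and assembles the algorithm.

### 3.1 Our Block–Crossing Decomposition

**Assumption 1.** *$N$ clean rankings are drawn independently from $P_{\theta^*}$, where $\theta^*\in\mathbb R^n$ is arbitrary. An adversary inspects them and replaces at most $\epsilon N$ of them by arbitrary rankings. The learner receives the result and $\epsilon$.*

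A set $B$ is *connected* under $\theta$ if $\chi_\theta(A,B\setminus A)\ge1/30$ for every nonempty proper subset $A$. An ordered partition $(B_1,\dots,B_K)$ is *adapted* to $\theta$ if all its blocks are connected and $\chi_\theta(B_k,B_{k+1})\le1/10$ for all $k<K$.

A partition gives three views of a ranking.

- The rankings within the blocks are independent. Their joint law is $\bar P_\theta$.
- Let $X_k$ indicate that some item of $B_{k+1}$ precedes some item of $B_k$. The bits with odd $k$ involve disjoint sets of items, so they have a product law $P_\theta^{\rm odd}$.
- The bits with even $k$ likewise have a product law $P_\theta^{\rm even}$.

Define the score, the Fisher information and the Fisher seminorm by
$$z_\theta=\nabla_\theta\log\bar P_\theta,\qquad \mathcal I_\theta=\mathbb E_{\bar P_\theta}[z_\theta z_\theta^\top],\qquad\|a\|_\theta^2=a^\top\mathcal I_\theta a.$$
The score lies in the space $V$ of vectors that sum to zero on each block, and $\mathcal I_\theta$ is positive definite on $V$.

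**Proposition 1.** *Suppose all blocks are connected under $\theta$. Let $f_a=\langle a,z_\theta\rangle$ and $L_a=\bar P_{\theta+a}/\bar P_\theta$. With norms taken under $\bar P_\theta$:*

*(i) $\|f_a\|_{\psi_1}\le C\|a\|_\theta$ for all $a$.*

*(ii) $\|L_a-1-f_a\|_2\le C\|a\|_\theta^2$ whenever $\|a\|_\theta\le c$.*

*(iii) $\mathrm{TV}(\bar P_\theta,\bar P_{\theta+a})\ge c\min\{1,\|a\|_\theta\}$ for all $a$.*

**Proposition 2.** *Suppose the partition is adapted to $\theta$, and $\chi_{\hat\theta}(B_k,B_{k+1})\le1/8$ for all $k<K$. Then*
$$\mathrm{TV}(P_\theta,P_{\hat\theta})\le C\big[\mathrm{TV}(\bar P_\theta,\bar P_{\hat\theta})+\mathrm{TV}(P^{\rm odd}_\theta,P^{\rm odd}_{\hat\theta})+\mathrm{TV}(P^{\rm even}_\theta,P^{\rm even}_{\hat\theta})\big].$$

**Remark:** Each distance on the right is at most the left side, so Proposition 2 determines the TV distance up to a constant factor. Connectivity is needed in Proposition 1. For two items with weight ratio $x\ll1$, the normalized score has size about $x^{-1/2}$ with probability about $x$.

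### 3.2 Our Penalized Objective

Let $y_1,\dots,y_N$ be corrupted copies of a random vector $z\in\mathbb R^d$, with $d\le n$. Suppose we have an approximation $\Sigma$ of $\mathbb Ezz^\top$ and a nonempty compact convex set $\mathcal M$ of positive semidefinite (PSD) test matrices. We give each sample an outlier variable $\xi_i$ and solve
$$\min_{\xi\in[0,1]^N}\Big\{F(\xi):=\max_{M\in\mathcal M}\Big\langle M,\frac1N\sum_{i=1}^N(1-\xi_i)y_iy_i^\top-\Sigma\Big\rangle+\frac{\lambda^2}{N}\|\xi\|_1\Big\}\tag{2}$$
to accuracy $\epsilon$. The mean estimate is $\hat\mu=\frac1N\sum_i(1-\xi_i)y_i$. The objective is convex, and for our sets $\mathcal M$ the inner maximum is a semidefinite program.

**Proposition 3.** *For every $K_0$ there are constants $C_0,C_0'$ with the following property. Let $\overline{\mathcal M}$ be a compact convex set of PSD matrices that contains a positive definite matrix. Suppose $\|(z^\top Mz)^{1/2}\|_{\psi_1}\le K_0$ for all $M\in\overline{\mathcal M}$. Take $\epsilon\le1/2$ and*
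$$\lambda=C_0\log(1/\epsilon),\qquad N\ge C_0'\,n\log^3(n/\epsilon)/\epsilon^2.\tag{3}$$
*With probability at least $1-2e^{-\epsilon^2N/2}$ over the clean samples,*
$$|\langle a,\hat\mu-\mathbb Ez\rangle|\le18\epsilon\lambda+2\beta/\lambda\qquad\text{whenever }aa^\top\in\mathcal M,$$
*where $\beta=\max_{M\in\mathcal M}|\langle M,\Sigma-\mathbb Ezz^\top\rangle|$. This holds simultaneously for all $\epsilon$-corruptions, all $\Sigma$ and all compact convex $\mathcal M\subseteq\overline{\mathcal M}$.*

**Remark:** Proposition 3 combines known techniques. Penalized per-sample outlier variables appear in She and Owen (2011) and Bukharin et al. (2024). Chen et al. (2025) remove such variables before applying concentration, as our proof also does. Reweighting by a semidefinite program around a known center appears in Cheng et al. (2019). The combination of minimax duality, truncation and contraction is used by Diakonikolas et al. (2020).

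### 3.3 Our Refinement and Insertion Steps

Algorithm 1 improves a model that is already moderately close to the truth. It uses a map $\mathrm{Round}$ with three steps: shrink every gap between consecutive sorted utilities to at most $\log(n^2/\epsilon)$, shift the largest utility to zero, and round to multiples of $\epsilon/n$. We call its outputs *grid points*.

---
**Algorithm 1: Refine.** The input is a grid point $\theta$ on a set $S$ of items. All rankings are restricted to $S$.

1. Sort $S$ by decreasing $\theta$ and start with one block. While some block splits into a prefix $A$ and a suffix $A'$ with computed $\chi_\theta(A,A')\le1/15$, split it.
2. **Blocks.** By simulating $\bar P_\theta$, find $\hat{\mathcal I}$ with $(1-\epsilon)\mathcal I_\theta\preceq\hat{\mathcal I}\preceq(1+\epsilon)\mathcal I_\theta$. Working in $V$, solve (2) for the scores $z_\theta$ of the observed rankings, with
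$$\Sigma=\hat{\mathcal I},\qquad\mathcal M=\{M\succeq0:\langle M,\hat{\mathcal I}\rangle\le1\}.$$
Set $\hat\theta=\theta+\hat{\mathcal I}^{-1}\hat\mu$.
3. **Crossings.** Let $q_k$ be the computed $\chi_\theta(B_k,B_{k+1})$. Separately for odd and even $k$, solve (2) for the observed vectors $(X_k-q_k)_k$, with
$$\Sigma=\mathrm{diag}(q_k(1-q_k)),\qquad\mathcal M=\Big\{M\succeq0:\ \max_kM_{kk}\le1,\ \sum_kq_kM_{kk}\le1\Big\}.$$
Let $\tilde p_k$ be $q_k+\hat\mu_k$ clipped to $[0,1/10]$.
4. By bisection, add a constant to $\hat\theta$ on each successive block so that $|\chi_{\hat\theta}(B_k,B_{k+1})-\tilde p_k|\le\epsilon/n$ for all $k$. Output $\mathrm{Round}(\hat\theta)$.
---

Estimation problems of dimension zero are skipped. The test set in Step 3 is a relaxation of the kind introduced for product distributions by Arulandu et al. (2025). Iterating with a simulated covariance follows Diakonikolas et al. (2021).

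To obtain a starting point, we insert the items one at a time, roughly from weakest to strongest.

---
**Algorithm 2: PL-BC.**

1. Repeatedly remove an item that precedes each other remaining item in at least $45\%$ of the rankings. Relabel the items $1,\dots,n$ in reverse order of removal. Set $\theta_1=0$.
2. For $j=2,\dots,n$, with rankings restricted to $\{1,\dots,j\}$:
   - Normalize the current weights to sum to one. For each $x=(1+\epsilon)^l/(2n)\le2/\epsilon$ with $l=0,1,\dots$, give item $j$ weight $x$ and apply $\mathrm{Round}$. This gives a list of candidates.
   - For each ordered pair of candidates $\theta',\theta''$, form the event $\{\sigma:P_{\theta'}(\sigma)>P_{\theta''}(\sigma)\}$. Estimate its probability under every candidate to accuracy $\epsilon$ by simulation. Select the candidate whose largest discrepancy from the observed frequencies is smallest.
   - Starting from this candidate, apply Algorithm 1 $\lceil\log_2(1/\epsilon)\rceil$ times.
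3. Output the final utilities $\hat\theta$.
---

### 3.4 Error Analysis of PL-BC

Write $P^*_S$ for the restriction of $P_{\theta^*}$ to $S$. Below, $\epsilon$ is at most a small absolute constant $\epsilon_0$, and (3) holds with large absolute constants.

**Proposition 4.** *There are absolute constants $C_1\ge1$ and $\delta_0>0$ such that the following holds under Assumption 1, with probability at least $0.999$ over the clean rankings. For every $S$, every grid point $\theta$ on $S$ and every $\delta\in[\epsilon\lambda,\delta_0]$,*
$$\mathrm{TV}(P_\theta,P^*_S)\le\delta\quad\Longrightarrow\quad\mathrm{TV}(P_{\mathrm{Refine}(\theta)},P^*_S)\le C_1\epsilon\lambda+\delta/2,$$
*provided $\hat{\mathcal I}$ has the accuracy required in Step 2.*

**Theorem 1.** *Suppose Assumption 1 holds with $\epsilon\le\epsilon_0$ and $N\ge Cn\log^3(n/\epsilon)/\epsilon^2$. With probability at least $0.99$, Algorithm 2 runs in time polynomial in $N$ and outputs $\hat\theta$ satisfying*
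$$\mathrm{TV}(P_{\hat\theta},P_{\theta^*})\le C\epsilon\log(1/\epsilon).$$

**Comparison with Existing Works.** Theorem 1 gives the PL model the kind of guarantee that Liu and Moitra (2023) proved for the Mallows model. It extends the error rate of Arulandu et al. (2025) from product distributions to the whole PL family, with a nearly linear sample size. No constant depends on the range of $\theta^*$. The theorem also covers i.i.d. rankings from any law within TV distance $\epsilon/2$ of a PL model, since a coupling then yields Assumption 1 with high probability.

**Technical Novelty.** A ranking is unchanged when all clocks undergo a common increasing time change. This invariance underlies the partial likelihood of Cox (1972) and its asymptotic efficiency analysis (Efron, 1977). We prove a non-asymptotic comparison. On a connected block, the Fisher information of the ranking is within a constant factor of that of the independent clocks under a suitable slowly varying time change (Lemmas 2 and 3). The time changes of different blocks can then be joined at constant cost (Lemma 4).

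To pass from divergences to tails, we note that the unranked items always form a marginal of the original model. The expected remaining KL divergence therefore never exceeds its initial value, and the moment argument of Khas'minskii (1959) applies.

## 4 Our Lower Bound

A statistical query (SQ) algorithm accesses a distribution $D$ by submitting functions $\varphi$ with values in $[-1,1]$. It receives $\mathbb E_D\varphi$ up to an additive tolerance.

**Theorem 2.** *For each integer $k\ge1$ there is $c_k>0$ such that the following holds for all sufficiently small $\epsilon$ and all $n\ge n_0(k,\epsilon)$. Consider any SQ algorithm that makes at most $n^{k/3}$ queries of tolerance $n^{-k/3}$. There are a PL model $P$, a distribution $D$ with $\mathrm{TV}(D,P)\le\epsilon$ and a valid oracle for $D$ such that, with probability at least $1/2$, the output is at TV distance at least*
$$c_k\,\epsilon\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$$
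*from $P$.*

**Remark:** The proof applies the hidden-junta method of Diakonikolas et al. (2022) to sparse product distributions embedded in the PL family. The same embedding transfers the standard $\Omega(n/\alpha^2)$ sample lower bound for learning a product distribution to TV error $\alpha$. Hence the sample size in Theorem 1 is optimal up to logarithmic factors.

## 5 Conclusion

Every PL model can be learned efficiently from corrupted rankings with dimension-free error and a near-optimal sample size. The reason is that its TV geometry is captured by independent connected blocks and two product distributions.

**Limitations:** A factor $\log\log(1/\epsilon)$ separates Theorems 1 and 2. The algorithm needs complete rankings and an upper bound on $\epsilon$. We have not optimized the constants or the running time.

# Appendix

## A Supporting Lemmas

**Lemma 1.** *For a nonempty set $A$, let $\tau=\tau(A)=\mathbb E\max_{i\in A}T_i$ and $\rho(t)=\sum_{i\in A}e^{-w_it}$.*

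*(i) We have $\tau w(A)\ge1$. If $\rho(t)\le1/2$, then $\tau\le2t$. If $\rho(t)\ge1/2$, then $t\le3\tau$. If $t\ge2\tau$, then $\rho(t)\le2\tau/t$.*

*(ii) With $r=\tau w(A')$, we have $\chi_\theta(A,A')=\Phi_A(r)$. The function $\Phi_A$ is increasing, is unchanged by a common rescaling of the weights in $A$, and satisfies $\Phi_A(0)=0$ and $1-2r\le\Phi_A'(r)\le1$. In particular, $\chi_\theta\le r$, and $\chi_\theta\le1/8$ implies $r\le1/4$.*

*Proof.* Let $U=\max_{i\in A}T_i$. It is at least the first ring in $A$, so $\tau\ge1/w(A)$. Memorylessness gives
$$\mathbb P(U>s+t)\le\mathbb P(U>s)\,\mathbb P(U>t).\tag{4}$$
We also have $1-e^{-\rho(t)}\le\mathbb P(U>t)\le\min\{\rho(t),\tau/t\}$. If $\rho(t)\le1/2$, then (4) gives $\tau\le t\sum_{l\ge0}2^{-l}=2t$. The other two claims of (i) follow from $1-e^{-\rho(t)}\le\tau/t$.

For (ii), take $\Phi_A(r)=1-\mathbb Ee^{-rU/\tau}$. Integrating (4) over $s,t\ge0$ gives $\mathbb EU^2\le2\tau^2$. Hence $\Phi_A'(r)=\mathbb E[(U/\tau)e^{-rU/\tau}]\in[1-2r,1]$, and $\Phi_A(1/4)\ge3/16>1/8$. ∎

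Let $\Psi(x)=e^x-1-x$. The definition of the PL model gives
$$\log\frac{P_{\theta+a}(\sigma)}{P_\theta(\sigma)}=\sum_h\big(a_{\sigma_h}-\mathbb E_{\pi_h}a\big)-\sum_h\alpha_h,\qquad\alpha_h:=\log\mathbb E_{\pi_h}e^{a}-\mathbb E_{\pi_h}a.\tag{5}$$
The first sum is a martingale under $P_\theta$, so $\mathrm{KL}(P_\theta\|P_{\theta+a})=\mathbb E\sum_h\alpha_h$. By Jensen's inequality and $\log y\le y-1$,
$$0\le\alpha_h\le\mathbb E_{\pi_h}\Psi(a-x)\qquad\text{for every }x\in\mathbb R.\tag{6}$$
For a step function $\phi$ on $[0,\infty)$, define
$$\mathcal E(a,\phi)=\sum_i\mathbb E\big(a_i-\phi(T_i)\big)^2.$$

**Lemma 2.** *Suppose $\mathcal E(a,\phi)\le1/10$, and $|\phi(t)-\phi(t')|\le1/4$ whenever $t\le t'\le2t$. Then $\mathrm{KL}(P_\theta\|P_{\theta+a})\le C\mathcal E(a,\phi)$.*

*Proof.* Given the past, the time of the $h$-th ring is independent of $\sigma_h$. Apply (6) with $x$ equal to the value of $\phi$ at that time, and sum over $h$:
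$$\mathrm{KL}(P_\theta\|P_{\theta+a})\le\sum_i\mathbb E\,\Psi(a_i-\phi(T_i)).$$
Fix $i$ and put $x(t)=a_i-\phi(t)$. It suffices to show that $\mathbb E\Psi(x(T_i))\le C\,\mathbb Ex(T_i)^2$.

For $s\in\mathbb Z$, let $J_s=[2^s/w_i,2^{s+1}/w_i)$ and $x_s=x(2^s/w_i)$. Then $|x(t)-x_s|\le1/4$ on $J_s$, and $|x_{s+1}-x_s|\le1/4$. Let
$$g_s=\mathbb P(T_i\in J_s)=e^{-2^s}-e^{-2^{s+1}}.$$
For $s\le0$ we have $e^{-2}2^s\le g_s\le2^s$. For $s\ge0$ we have $\frac12e^{-2^s}\le g_s\le e^{-2^s}$. Thus moving $l$ steps further from $0$ multiplies $g_s$ by at most $8\cdot2^{-l}$. Since $\frac9{16}g_0>\frac1{10}$, the hypothesis forces $|x_0|\le1$.

Move away from $0$ in either direction, and let $s$ be the first index with $|x_s|>1$, if there is one. On the earlier intervals $|x(t)|\le5/4$, so $\Psi(x(t))\le Cx(t)^2$. The intervals from $s$ onward contribute at most
$$\sum_{l\ge0}8\cdot2^{-l}g_s\,e^{3/2+l/4}\le Cg_s\le C\,\mathbb E\big[x(T_i)^2\mathbb 1\{T_i\in J_s\}\big],$$
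where we used $\Psi(x)\le e^{|x|}$, and $|x(t)|\ge3/4$ on $J_s$. ∎

**Lemma 3.** *Consider a single connected block $B$, and let $W=w(B)$. For every $a$ there is a right-continuous step function $\phi$, with jumps of size $d_u$ at points $u$, such that*
$$\mathcal E(a,\phi)+\sum_ud_u^2\le C\|a\|_\theta^2.$$
*All jump points lie in $(1/W,3\tau(B)]$, and each interval $(t,2t]$ contains at most one.*

*Proof.* Let $t_0$ solve $\sum_ie^{-w_it_0}=1/2$. Then $w_it_0\ge\log2$ for all $i$, and $t_0\le3\tau(B)$ by Lemma 1. For $t<t_0$, choose $y=y(t)>0$ with
$$\sum_i\min\{1,w_i/y\}e^{-w_it}=1/2.\tag{7}$$
Let $\eta=1/100$. We first show that
$$y(t)>\eta/t\qquad\text{for }1/(8W)\le t<t_0.\tag{8}$$
Suppose not. Then the sum in (7), evaluated at $y=\eta/t$, is at most $1/2$. Put $A=\{i:w_it\ge\eta\}$ and $A'=B\setminus A$. It follows that $\sum_{i\in A}e^{-w_it}\le1/2$ and $w(A')t\le\eta e^\eta/2\le\eta$.

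The first bound and $t<t_0$ make $A'$ nonempty. The second bound and $Wt\ge1/8$ make $A$ nonempty. Lemma 1 now gives $\chi_\theta(A,A')\le2t\,w(A')\le2\eta<1/30$, contradicting connectivity.

Next we bound the Fisher information from below. Let $R_t$ be the total weight of the items whose clocks have not rung by time $t$. By (7) and Markov's inequality, the contribution to $R_t$ of the items other than $i,j$ is below $y$ with probability at least $1/2$. Put $\nu_i(t)=\min\{w_i,y\}e^{-w_it}$, so that $\sum_i\nu_i=y/2$. Then
$$\begin{aligned}
\|a\|_\theta^2&\overset{(a)}{=}\int_0^\infty\sum_{i<j}(a_i-a_j)^2\,\mathbb E\Big[\frac{w_iw_j\mathbb 1\{T_i,T_j>t\}}{R_t}\Big]dt\\
&\overset{(b)}{\ge}\frac12\int_0^{t_0}\sum_{i<j}(a_i-a_j)^2\frac{w_iw_je^{-(w_i+w_j)t}}{w_i+w_j+y}\,dt\\
&\overset{(c)}{\ge}\int_0^{t_0}\sum_{i<j}(a_i-a_j)^2\frac{\nu_i\nu_j}{6y}\,dt=\frac1{12}\int_0^{t_0}\min_x\sum_i\nu_i(t)(a_i-x)^2\,dt,
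\end{aligned}$$
where (a) uses $\|a\|_\theta^2=\mathbb E\sum_h\mathrm{Var}_{\pi_h}(a)$ and the mean waiting time $1/w(S_h)$, (b) uses the bound on $R_t$ and independence, and (c) uses that $w_iw_j/(w_i+w_j+y)$ increases in both weights.

Let $t_s=2^{-s}t_0$, and let $L\ge0$ be minimal with $t_L\le1/W$. Then $t_L>1/(2W)$. Write $\gamma_i(t)=w_ite^{-w_it}$, and let $\phi_s$ attain
$$E_s=\min_x\sum_i\gamma_i(t_s)(a_i-x)^2,\qquad0\le s\le L.$$
For $t\in[t_s/4,t_s/2]$, (8) and $\min\{u,\eta\}\ge\eta ue^{-u}$ give $\nu_i(t)\ge\eta w_ie^{-2w_it}\ge\eta\gamma_i(t_s)/t_s$. These intervals have disjoint interiors, so
$$\sum_{s=0}^LE_s\le(48/\eta)\|a\|_\theta^2.\tag{9}$$

Set $\phi=\phi_0$ on $[t_0,\infty)$, $\phi=\phi_s$ on $[t_s,t_{s-1})$ for $1\le s\le L$, and $\phi=\phi_L$ on $[0,t_L)$. Its jumps have the stated locations. We have
$$\mathbb P(t_s\le T_i<2t_s)\le\gamma_i(t_s),\qquad\mathbb P(T_i\ge t_0)\le\frac{\gamma_i(t_0)}{\log2},\qquad\mathbb P(T_i<t_L)\le e\,\gamma_i(t_L).$$
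Hence $\mathcal E(a,\phi)\le C\sum_sE_s$.

Finally, $\sum_i\gamma_i(t)\ge ty/2\ge\eta/2$ in the range of (8), and also at $t_0$ by continuity. Since $\gamma_i(t_{s-1})\le2\gamma_i(t_s)$,
$$\frac\eta2(\phi_{s-1}-\phi_s)^2\le\sum_i\gamma_i(t_{s-1})(\phi_{s-1}-\phi_s)^2\le2E_{s-1}+4E_s.$$
Summing over $s$ and using (9) completes the proof. ∎

For an ordered partition, write $W_k=w(B_k)$, $\tau_k=\tau(B_k)$ and $r_k=\tau_kW_{k+1}$.

**Lemma 4.** *Suppose the partition is adapted to $\theta$ and $\|a\|_\theta\le c$. There is $a^\circ$, differing from $a$ by a constant on each block, such that $\mathrm{KL}(P_\theta\|P_{\theta+a^\circ})\le C\|a\|_\theta^2$.*

*Proof.* Lemma 1 gives $r_k\le1/4$, and therefore
$$\tau_{k+1}\ge1/W_{k+1}\ge4\tau_k\ge4/W_k.\tag{10}$$
Let $\phi^k$ be the function from Lemma 3 for $B_k$, and set $\phi=\sum_k\phi^k$. The jumps of $\phi^k$ lie in $(1/W_k,1/W_{k+1})$, where $1/W_{K+1}=\infty$. By (10), each interval $(t,2t]$ contains at most two jumps of $\phi$. Fisher information adds over blocks, so $\sum_ud_u^2\le C\|a\|_\theta^2$. Thus $\phi$ meets the oscillation condition of Lemma 2 when $c$ is small.

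For $i\in B_k$, define $a_i^\circ=a_i+\sum_{l<k}\phi^l(\infty)+\sum_{l>k}\phi^l(0)$. Call a jump *early* if it belongs to a block before $B_k$, and *late* if it belongs to a block after $B_k$. Then
$$a_i^\circ-\phi(t)=a_i-\phi^k(t)+\sum_{u\text{ early}}d_u\mathbb 1\{t<u\}-\sum_{u\text{ late}}d_u\mathbb 1\{t\ge u\}.$$
Define nonnegative numbers $\Gamma_{ku}$ by
$$\Gamma_{ku}^2=\begin{cases}\sum_{i\in B_k}\mathbb P(T_i<u)\le W_ku\le1,&u\text{ early},\\ \sum_{i\in B_k}\mathbb P(T_i\ge u)\le2\tau_k/u\le1,&u\text{ late},\end{cases}$$
and $\Gamma_{ku}=0$ for the jumps of $\phi^k$. The inequalities follow from (10) and Lemma 1.

Every row sum of $\Gamma$ is at most $C$, because there are at most two jumps per dyadic interval. Every column sum is at most $C$, because $W_k$ decreases and $\tau_k$ increases geometrically. Hence $\Gamma$ has operator norm at most $C$. Minkowski's inequality gives
$$\mathcal E(a^\circ,\phi)\le2\sum_k\mathcal E(a|_{B_k},\phi^k)+2\sum_k\Big(\sum_u\Gamma_{ku}|d_u|\Big)^2\le C\|a\|_\theta^2.$$
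Lemma 2 now applies. ∎

**Lemma 5.** *Suppose $\theta'-\theta$ is constant on each block, and the corresponding quantities satisfy $r_k,r_k'\le1/4$ for all $k$. Then*
$$\mathrm{TV}(P_\theta,P_{\theta'})\le2\sum_k|r_k-r_k'|.$$
*If also $|r_k'/r_k-1|\le1/4$ for all $k$, then*
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le C\sum_k(r_k-r_k')^2/r_k.$$

*Proof.* Let $b_k$ be the constant on $B_k$, so that $r_k'=r_ke^{b_{k+1}-b_k}$. Say that step $h$ is in phase $k$ if $B_k$ is the first block that meets $S_h$. Under $P_\theta$, the expected sum of $1/w(S_h)$ over phase $k$ equals the expected duration of that phase. This is at most $\tau_k$. Also, $\tau_mW_m\ge1$ gives $\tau_kW_l\le\prod_{k\le m<l}r_m$ for $k<l$.

In phase $k$, rescale the weights $w'$ to agree with $w$ on $B_k$. The TV distance between the two laws of the next item is then at most $\sum_{i\in S_h}|w_i-w_i'|/w(S_h)$. Coupling step by step yields
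$$\begin{aligned}
\mathrm{TV}(P_\theta,P_{\theta'})&\le\sum_{k<l}\tau_kW_l|1-e^{b_l-b_k}|\le\sum_{k<l}\Big|\prod_{k\le m<l}r_m-\prod_{k\le m<l}r_m'\Big|\\
&\le\sum_m|r_m-r_m'|\sum_{k\le m<l}4^{-(l-k-1)}\le\frac{16}9\sum_m|r_m-r_m'|.
\end{aligned}$$

For the second claim, put $g_m=b_{m+1}-b_m$. Then $|g_m|\le2|r_m'/r_m-1|<\log2$, and
$$\mathrm{KL}(P_\theta\|P_{\theta'})\overset{(a)}{\le}\sum_{k<l}\tau_kW_l\Psi(b_l-b_k)\overset{(b)}{\le}\sum_mr_mg_m^2\sum_{k\le m<l}\frac{(l-k)2^{l-k}}{4^{l-k-1}}\le C\sum_mr_mg_m^2,$$
where (a) uses (6) with $x=b_k$ in phase $k$, and (b) uses $\Psi(x)\le x^2e^{|x|}$ and the Cauchy–Schwarz inequality. ∎

**Lemma 6.** *Let $p,q$ have entries in $(0,1/8]$, and suppose $\mathrm{TV}(\mathrm{Ber}(p),\mathrm{Ber}(q))\le\delta$ with $0<\delta\le1/400$. Put $\kappa=50\delta$, $u_k=p_k/q_k-1$ and $J=\{k:|u_k|>\kappa\}$. Then*
$$\sum_{k\in J}|p_k-q_k|\le2\kappa,\qquad\sum_{k\notin J}\frac{(p_k-q_k)^2}{q_k}\le\kappa^2.$$

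*Proof.* Suppose the sum of $p_k-q_k$ over $\{u_k>\kappa\}$ exceeds $\kappa$. Each term is at most $\delta$, so some subset has sum in $[\kappa,2\kappa]$. On that subset, $\sum q_k\le2$. The probabilities that all its bits vanish therefore differ by at least
$$\Big[\prod(1-q_k)\Big](1-e^{-\kappa})\ge e^{-3}\kappa/2>\delta,$$
a contradiction. On $\{u_k<-\kappa\}$ we have $q_k-p_k>\kappa p_k$, and the same argument applies with $p$ and $q$ exchanged. This proves the first bound.

Under $\mathrm{Ber}(q)$, the likelihood ratio of bit $k$ is $1+Y_k$, where $Y_k=u_k(X_k-q_k)/(1-q_k)$. For $k\notin J$, we have $|Y_k|\le\kappa$ and $\mathbb EY_k^2\ge(p_k-q_k)^2/q_k$. If the second bound fails, some subset of $J^c$ has $v:=\sum\mathbb EY_k^2\in[\kappa^2,2\kappa^2]$.

On this subset, let $Z=\sum Y_k$ and $L=\prod(1+Y_k)$. Then $\mathbb EZ^4\le3v^2+\kappa^2v\le4v^2$, so $\mathbb E|Z|\ge\sqrt v/2$ by Hölder's inequality. Orthogonality gives $\|L-1-Z\|_2^2\le e^v-1-v\le v^2$. Hence
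$$2\delta\ge\mathbb E|L-1|\ge\kappa/2-2\kappa^2\ge\kappa/4,$$
which is again a contradiction. ∎

**Lemma 7.** *Let two PL models have weights $w,\hat w$ that each sum to one, and let their TV distance be at most $\delta\le c$. Add to both a new item of weight $x\ge\frac12\max_iw_i$. The extended models have TV distance at most $C\delta^{1/16}$.*

*Proof.* Comparing first choices gives $|w(A)-\hat w(A)|\le\delta$ for all $A$. Couple the rankings of the old items so that they agree with probability at least $1-\delta$. Given this ranking, the new item, if not yet placed, is inserted before step $h$ with probability $x/(x+w(S_h))$. The same holds with $\hat w$ in the other model.

Put $\zeta=\sqrt\delta$. While $x+w(S_h)\ge\zeta$, the two insertion probabilities differ by at most $2\zeta$ times the first one. The item is inserted exactly once, so these steps cause a disagreement with total probability at most $2\zeta$.

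It remains to bound the probability, under the first model, that the new item is still unplaced when $x+w(S_h)<\zeta$. This requires $x<\zeta$, and hence $w_i\le2x<2\zeta$ for all $i$. Choose $t$ with $e^{-2xt}=\zeta^{1/4}$. The old weight remaining at time $t$ has mean at least $\zeta^{1/4}$ and variance at most $\sum_iw_i^2\le2\zeta$. By Chebyshev's inequality, it is below $\zeta$ with probability at most $C\sqrt\zeta$. The new clock exceeds $t$ with probability $\zeta^{1/8}$. Adding these bounds proves the lemma. ∎

**Lemma 8.** *We have $\mathrm{TV}(P_\theta,P_{\theta'})\le\|\theta-\theta'\|_1$ and $\mathrm{TV}(P_\theta,P_{\mathrm{Round}(\theta)})\le2\epsilon$. The number of grid points over all subsets of items is at most $\exp(Cn\log(n/\epsilon))$.*

*Proof.* For $w\le w'$, the density of $\mathrm{Exp}(w)$ is at least $w/w'$ times that of $\mathrm{Exp}(w')$. Their TV distance is therefore at most $\log(w'/w)$. Coupling the clocks gives the first claim.

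Cut the sorted items at every gap that $\mathrm{Round}$ shrinks. Both before and after shrinking, some pair from different groups is inverted with probability at most $\binom n2\epsilon/n^2\le\epsilon/2$. The within-group laws are unchanged, so shrinking costs at most $\epsilon$. Rounding costs at most another $\epsilon$ by the first claim. Each coordinate of a grid point takes at most $(n/\epsilon)^C$ values. ∎

## B Proof of Proposition 1

Apply Lemmas 3 and 2 to each block, and add the resulting divergences. For $\|a\|_\theta\le c$, this gives
$$\kappa_a:=\mathrm{KL}(\bar P_\theta\|\bar P_{\theta+a})\le C\|a\|_\theta^2\le1/2.\tag{11}$$
Generate $\bar P_\theta$ by ranking the blocks one after another. By (5), $\log L_a=f_a-G_a$, where $G_a=\sum_h\alpha_h$. Each $\alpha_h\ge0$ is determined before step $h$.

Given the history before step $h$, the expectation of $\sum_{h'\ge h}\alpha_{h'}$ is the KL divergence between the two block models restricted to the unranked items. These restrictions are marginals of $\bar P_\theta$ and $\bar P_{\theta+a}$, so this divergence is at most $\kappa_a$. Summing out the indices from last to first gives, for every integer $m\ge1$,
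$$\mathbb EG_a^m\le m!\,\mathbb E\sum_{h_1\le\dots\le h_m}\alpha_{h_1}\cdots\alpha_{h_m}\le m!\,\kappa_a^m.\tag{12}$$

**(i)** For $\|a\|_\theta\le c$, (11) and (12) give $\mathbb Ee^{G_a}\le2$. By the Cauchy–Schwarz inequality,
$$\mathbb Ee^{f_a/2}=\mathbb E\big[L_a^{1/2}e^{G_a/2}\big]\le\sqrt2.$$
The same holds for $-a$. Since $f_a$ is linear in $a$, (i) follows by scaling.

**(ii)** Since $\log L_a\le|f_a|$, Taylor's theorem gives
$$|L_a-1-f_a|\le G_a+\tfrac12(|f_a|+G_a)^2e^{|f_a|}.$$
For small $\|a\|_\theta$, part (i) and (12) give $\|f_a\|_8\le C\|a\|_\theta$, $\|G_a\|_8\le C\|a\|_\theta^2$ and $\|e^{|f_a|}\|_4\le C$. Hölder's inequality proves (ii).

**(iii)** We have $\|f_a\|_2=\|a\|_\theta$ and $\|f_a\|_4\le C\|a\|_\theta$, so $\mathbb E|f_a|\ge c\|a\|_\theta$. Together with (ii), this proves (iii) when $\|a\|_\theta$ is at most a small constant.

For larger $a$, note that $s\mapsto\log L_{sa}$ is concave and vanishes at zero. Thus $L_a<1$ implies $L_{sa}\le L_a$ for $s\ge1$. Hence $\mathrm{TV}(\bar P_\theta,\bar P_{\theta+sa})=\mathbb E(1-L_{sa})_+$ is nondecreasing in $s\ge0$, which extends the bound to all $a$. ∎

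## C Proof of Proposition 2

Let $\zeta>0$ be any upper bound on the three distances. We may assume that $\zeta$ is below a small constant. Proposition 1(iii) gives $\|\hat\theta-\theta\|_\theta\le C\zeta$. By Lemma 4 and Pinsker's inequality, there is $\theta^\circ$ that differs from $\hat\theta$ by a constant on each block and satisfies
$$\mathrm{TV}(P_\theta,P_{\theta^\circ})\le C\zeta.\tag{13}$$

Let $p^\circ,\hat p$ be the adjacent crossing probabilities under $\theta^\circ,\hat\theta$. By (13), $p_k^\circ\le1/10+C\zeta\le1/8$. For each parity, the laws of the bits under $\theta^\circ$ and $\hat\theta$ are within $C\zeta$. Applying Lemma 6 to both parities gives a set $J$ such that
$$\sum_{k\in J}|\hat p_k-p_k^\circ|\le C\zeta,\qquad\sum_{k\notin J}\frac{(\hat p_k-p_k^\circ)^2}{p_k^\circ}\le C\zeta^2,\qquad\max_{k\notin J}\Big|\frac{\hat p_k}{p_k^\circ}-1\Big|\le\frac18.$$
The two models share the functions $\Phi_{B_k}$. Lemma 1(ii) therefore gives
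$$r_k^\circ,\hat r_k\le1/4,\qquad|\hat r_k-r_k^\circ|\le2|\hat p_k-p_k^\circ|,\qquad r_k^\circ\ge p_k^\circ.$$

Starting from $\theta^\circ$, adjust the block constants so that $r_k^\circ$ becomes $\hat r_k$ for $k\in J$ and the other $r_k$ are unchanged. The first part of Lemma 5 bounds the TV change by $C\zeta$. Then do the same for $k\notin J$. The second part of Lemma 5 and Pinsker's inequality bound this change by $C\zeta$. The resulting model is $P_{\hat\theta}$, and (13) completes the proof. ∎

## D Proof of Proposition 3

Choose $C_0$ so that $\lambda\ge1$ and every variable $x$ with $\|x\|_{\psi_1}\le K_0$ satisfies
$$\mathbb P(|x|>\lambda/2)\le\epsilon,\qquad\mathbb E\big[x^2\mathbb 1\{|x|>\lambda\}\big]\le\epsilon.\tag{14}$$
In this proof, $C$ may depend on $K_0$. We use two events for the clean samples $z_i$.

- **(E1)** Every halfspace has empirical probability within $\epsilon$ of its true probability.
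- **(E2)** For all $M\in\overline{\mathcal M}$, $\ \frac1N\sum_i\min\{z_i^\top Mz_i,\lambda^2\}\le\mathbb E\min\{z^\top Mz,\lambda^2\}+\epsilon\lambda^2$.

**Probability of the events.** The VC bound makes the expected largest deviation in (E1) at most $C\sqrt{n/N}\le\epsilon/2$.

For (E2), let $M_0$ maximize $\log\det$ over $\overline{\mathcal M}$. First-order optimality gives $\langle M,M_0^{-1}\rangle\le d$ for all $M\in\overline{\mathcal M}$. Put $H=\mathbb Ezz^\top+M_0^{-1}/d$ and $u_i=H^{-1/2}z_i$. With $|\cdot|$ the Euclidean norm,
$$\langle M,H\rangle\le C,\qquad\mathbb Eu_iu_i^\top\preceq I,\qquad|u_i|^2\le d\,z_i^\top M_0z_i.$$
The last bound gives $\mathbb E\max_i|u_i|^2\le Cd\log^2N$.

Let $s_i$ be independent uniform signs, and set $R=\mathbb E\|\frac1N\sum_is_iu_iu_i^\top\|_{\rm op}$. By symmetrization and the contraction principle, the expected largest deviation in (E2) is at most $CR$. Rudelson's (1999) inequality states that, for fixed vectors $u_i$,
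$$\mathbb E_s\Big\|\sum_is_iu_iu_i^\top\Big\|_{\rm op}\le C\sqrt{\log(2d)}\,\max_i|u_i|\,\Big\|\sum_iu_iu_i^\top\Big\|_{\rm op}^{1/2}.$$
Symmetrization also gives $\mathbb E\|\frac1N\sum_iu_iu_i^\top\|_{\rm op}\le1+2R$. Hence
$$R^2\le C(1+2R)\,d\log(2d)\log^2N/N.$$
By (3), the expected largest deviation in (E2) is at most $\epsilon/2$. McDiarmid's inequality now shows that each event fails with probability at most $e^{-\epsilon^2N/2}$.

**Error on these events.** The expression in (2) is affine in each of $\xi$ and $M$. Therefore
$$\min_\xi F(\xi)\overset{(a)}{=}\max_{M\in\mathcal M}\Big[\frac1N\sum_i\min\{y_i^\top My_i,\lambda^2\}-\langle M,\Sigma\rangle\Big]\overset{(b)}{\le}2\epsilon\lambda^2+\beta,\tag{15}$$
where (a) uses the minimax theorem and minimizes over each $\xi_i$, and (b) uses (E2) and the corruption budget.

Fix $a$ with $aa^\top\in\mathcal M$, and write $x_i=\langle a,y_i\rangle$ and $x=\langle a,z\rangle$. By (E1), the empirical distribution function of the $x_i$ is uniformly within $2\epsilon$ of that of $x$. So a function of total variation $v$ has empirical mean within $2\epsilon v$ of its true mean. Define
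$$e_i:=(1-\xi_i)x_i^2+\xi_i\lambda^2-\min\{x_i^2,\lambda^2\}=(1-\xi_i)(x_i^2-\lambda^2)_++\xi_i(\lambda^2-x_i^2)_+.$$
Testing (2) with $M=aa^\top$, and using (14) and (15), gives
$$\frac1N\sum_ie_i\le F(\xi)+a^\top\Sigma a-\frac1N\sum_i\min\{x_i^2,\lambda^2\}\le8\epsilon\lambda^2+2\beta.$$

Let $[x]_\lambda$ be $x$ clipped to $[-\lambda,\lambda]$. Checking the cases $|x_i|\le\lambda/2$, $\lambda/2<|x_i|\le\lambda$ and $|x_i|>\lambda$ shows that
$$\big|(1-\xi_i)x_i-[x_i]_\lambda\big|\le e_i/\lambda+\lambda\mathbb 1\{|x_i|>\lambda/2\}.$$
The indicator has empirical mean at most $5\epsilon$. The empirical mean of $[x_i]_\lambda$ is within $4\epsilon\lambda+\epsilon$ of $\mathbb Ex$. Adding these bounds gives $18\epsilon\lambda+2\beta/\lambda$. ∎

## E Proof of Proposition 4

Fix $S$, $\theta$ and $\delta$ as in the statement, and restrict $\theta^*$ to $S$. We take $\delta_0$, and then $\epsilon_0$, sufficiently small. Put $\delta_1=\epsilon\lambda+\delta/\lambda+\delta^2\le3\delta$.

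**The partition.** It is a deterministic function of $\theta$. Crossing probabilities only decrease when either set shrinks. So adjacent final blocks have $\chi_\theta\le1/15$.

Within a final block, every prefix has crossing probability at least $1/15-\epsilon$ with its complement. Every other nonempty proper subset has crossing probability at least $1/2$, because its complement contains an item at least as heavy as one of its own. All these probabilities change by at most $\delta$ under $\theta^*$. Hence the partition is adapted to both $\theta$ and $\theta^*$.

**The block step.** Let $\Delta$ be the projection of $\theta^*-\theta$ onto $V$, so that $\bar P_{\theta^*}=\bar P_{\theta+\Delta}$. Proposition 1 gives
$$\|\Delta\|_\theta\le C\delta,\qquad\|L_\Delta-1-f_\Delta\|_2\le C\delta^2,\qquad\|L_\Delta\|_2\le2.$$
Write $\mathbb E^*$ for expectation under the true model. For $\|a\|_\theta=1$, Proposition 1(i) and the Cauchy–Schwarz inequality give
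$$|\mathbb E^*f_a-a^\top\mathcal I_\theta\Delta|\le C\delta^2,\qquad|\mathbb E^*f_a^2-1|\le C\delta,\qquad(\mathbb E^*|f_a|^p)^{1/p}\le Cp\quad(p\ge1).\tag{16}$$

Take $\overline{\mathcal M}=\{M\succeq0:\langle M,\mathcal I_\theta\rangle\le2\}$ on $V$. It contains the set used in Step 2. Each member is a nonnegative combination, of total weight at most two, of matrices $aa^\top$ with $\|a\|_\theta=1$. By (16) and Minkowski's inequality, Proposition 3 applies with an absolute $K_0$ and $\beta\le C\delta$.

Combining it with the first bound in (16) gives $\|\mathcal I_\theta^{-1}\hat\mu-\Delta\|_\theta\le C\delta_1$. Replacing $\mathcal I_\theta$ by $\hat{\mathcal I}$ adds at most $C\epsilon\delta$. So $\hat\Delta=\hat{\mathcal I}^{-1}\hat\mu$ satisfies $\|\hat\Delta-\Delta\|_\theta\le C\delta_1$ and $\|\hat\Delta\|_\theta\le C\delta$. By Proposition 1(ii),
$$\mathrm{TV}(\bar P_{\hat\theta},\bar P_{\theta^*})\le\|L_{\hat\Delta}-L_\Delta\|_2\le\|\hat\Delta-\Delta\|_\theta+C\delta^2\le C\delta_1.\tag{17}$$
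The block constants added in Step 4 do not change $\bar P_{\hat\theta}$.

**The crossing step.** Fix a parity, and let $p$ be the true means of its bits. The entries of $p$ and $q$ lie in $(0,1/8]$, and $\mathrm{TV}(\mathrm{Ber}(p),\mathrm{Ber}(q))\le\delta+\epsilon\le2\delta$. Define
$$\mathcal A=\Big\{a:\max_k|a_k|\le1,\ \sum_kq_ka_k^2\le1\Big\}.$$
Lemma 6 and the Cauchy–Schwarz inequality give
$$\sum_k|a_k||p_k-q_k|\le C\delta\qquad\text{for all }a\in\mathcal A.\tag{18}$$

Let $\overline{\mathcal M}=\mathcal M$ be the set in Step 3. Write $M\in\mathcal M$ as the Gram matrix of vectors $v_k$. Then $(|v_k|)_k\in\mathcal A$, and (18) gives $\sum_kp_k|v_k|^2\le2$. For $z=X-q$, it also gives
$$(z^\top Mz)^{1/2}\le\Big|\sum_k(X_k-p_k)v_k\Big|+C\delta.$$
We use the Hilbert-space Bernstein inequality (Pinelis, 1994). For independent centered vectors of norm at most one and total second moment at most $v$, the norm of their sum exceeds $t$ with probability at most $2\exp(-t^2/(2v+2t/3))$. Hence $\|(z^\top Mz)^{1/2}\|_{\psi_1}\le C$. Moreover,
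$$|\langle M,\mathbb E^*zz^\top-\Sigma\rangle|\le\sum_k|v_k|^2|p_k-q_k|+\Big(\sum_k|v_k||p_k-q_k|\Big)^2\le C\delta.$$

So Proposition 3 applies, and $aa^\top\in\mathcal M$ for every $a\in\mathcal A$. The set $\mathcal A$ is invariant under sign changes of coordinates, and clipping moves each estimate toward $p_k\le1/10$. Therefore $e_k=|\tilde p_k-p_k|$ satisfies $\max_{a\in\mathcal A}\langle a,e\rangle\le C\delta_1$.

The support function of the intersection $\mathcal A$ is the infimal convolution of the two dual norms. Thus $e=e'+e''$ with
$$\sum_k|e_k'|+\Big(\sum_k(e_k'')^2/q_k\Big)^{1/2}\le C\delta_1.$$
We treat the coordinates in three groups.

1. Over those with $|e_k'|\ge|e_k''|$, we have $\sum e_k\le C\delta_1$.
2. Over those with $p_k<q_k/2$, Lemma 6 gives $\sum q_k\le C\delta\le1$. Their indicator vector belongs to $\mathcal A$, so again $\sum e_k\le C\delta_1$.
3. Over the rest, $\sum e_k^2/p_k\le8\sum(e_k'')^2/q_k\le C\delta_1^2$.

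Couple the first two groups coordinate by coordinate. For the third, use Pinsker's inequality and $\mathrm{KL}(\mathrm{Ber}(\tilde p_k)\|\mathrm{Ber}(p_k))\le e_k^2/(p_k(1-p_k))$. This gives $\mathrm{TV}(\mathrm{Ber}(\tilde p),\mathrm{Ber}(p))\le C\delta_1$.

**Combining the steps.** Each crossing probability increases continuously from $0$ to $1$ with the constant added to the later block, so Step 4 is feasible. Afterward, the crossing probabilities are at most $1/8$, and each parity has TV error at most $C\delta_1+\epsilon$.

Apply Proposition 2 at $\theta^*$, together with (17) and Lemma 8. The output has TV error at most $C_1\delta_1$ for an absolute $C_1\ge1$. Choosing $\delta_0\le1/(4C_1)$, and $\epsilon_0$ so small that $\lambda\ge4C_1$, makes this at most $C_1\epsilon\lambda+\delta/2$.

Finally, the three pairs $(z,\overline{\mathcal M})$ used above depend only on $S$ and the grid point $\theta$. By Lemma 8, the events of Proposition 3 hold for all relevant grid points except with probability
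$$6\exp\big(Cn\log(n/\epsilon)-\epsilon^2N/2\big)\le0.001.$$
In particular, the same corrupted rankings can be reused in every call. ∎

## F Proof of Theorem 1

Consider all events "$i$ precedes $j$", and all events $\{P_{\theta'}>P_{\theta''}\}$ for grid points on a common subset. By Lemma 8 and Hoeffding's inequality, with probability at least $0.999$ their clean frequencies are all within $\epsilon$ of their true probabilities. Their observed frequencies are then within $2\epsilon$. We work on this event and on the event of Proposition 4.

In Step 1, the heaviest remaining item always qualifies. Any qualifying item beats each remaining item with probability at least $0.4$. After relabeling, the true weights therefore satisfy $w_j^*\ge w_i^*/2$ for all $i<j$.

We prove by induction that the TV error on $\{1,\dots,j\}$ after stage $j$ is at most $3C_1\epsilon\lambda$. For $j=1$ it is zero.

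Suppose the claim holds for $j-1$. Normalize the true weights of the old items to sum to one, and let $x^*$ be the true weight of item $j$. Then $x^*\ge1/(2n)$. By Lemma 7, extending the current estimate with weight $x^*$ gives error at most $C(\epsilon\lambda)^{1/16}$.

If $x^*\le1/\epsilon$, some listed weight is within a factor $1+\epsilon$ of $x^*$, and Lemma 8 applies. If $x^*>1/\epsilon$, use a listed weight in $[1/\epsilon,2/\epsilon]$. Both this weight and $x^*$ put item $j$ first with probability at least $1-\epsilon$. In either case, some candidate $\theta'$ has error $\zeta\le C(\epsilon\lambda)^{1/16}$.

Let $\theta''$ be the selected candidate. We use the standard minimum-distance argument (Devroye and Lugosi, 2001). The largest discrepancy of $\theta'$ is at most $\zeta+3\epsilon$, so the same holds for $\theta''$. Evaluating both on $\{P_{\theta'}>P_{\theta''}\}$ gives $\mathrm{TV}(P_{\theta'},P_{\theta''})\le2\zeta+8\epsilon$. Thus $\theta''$ has error at most $3\zeta+8\epsilon$, which is at most $\delta_0$ for small $\epsilon_0$.

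Take $\epsilon_0$ small enough that $2C_1\epsilon\lambda\le\delta_0$. Then $\delta\mapsto C_1\epsilon\lambda+\delta/2$ maps $[\epsilon\lambda,\delta_0]$ into itself. By Proposition 4, the error after $\lceil\log_2(1/\epsilon)\rceil$ refinements is at most $2C_1\epsilon\lambda+\epsilon\le3C_1\epsilon\lambda$. This closes the induction, and $\lambda=C_0\log(1/\epsilon)$ gives the stated error.

It remains to account for the simulations. By Proposition 1(i), the empirical second moment $\hat{\mathcal I}$ of $N'$ fresh simulated scores satisfies, on $V$,
$$\mathbb E\big\|\mathcal I_\theta^{-1/2}\hat{\mathcal I}\,\mathcal I_\theta^{-1/2}-I\big\|_F^2\le Cn^2/N'.$$
By Markov's and Hoeffding's inequalities, polynomially many simulations achieve all required accuracies with total failure probability at most $0.001$. The remaining work consists of polynomially many Riemann sums, bisections, likelihood evaluations and convex programs (2). ∎

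## G Proof of Theorem 2

**Embedding.** Let $d=\lfloor n/2\rfloor$. Identify a string of $d$ bits with the ranking that lists $d$ fixed pairs in a fixed order, where bit $l$ sets the order within pair $l$. An unpaired item goes last. Give pair $l$ the weights $R^{-l}(1-p_l)$ and $R^{-l}p_l$, and give the unpaired item weight $R^{-d-1}$. As $R\to\infty$, this PL model converges in TV to $\mathrm{Ber}(p)$.

**Moment matching.** Let $m$ be the largest multiple of $k$ with $m^{-m}\ge\epsilon$. For small $\epsilon$, we have $m\ge\max\{4,2k\}$ and $m\ge c\log(1/\epsilon)/\log\log(1/\epsilon)$. Put $\delta=b_k\epsilon m\le1$, where $b_k>0$ is small. Let $\nu_0=\mathrm{Bin}(m,1/m)$ and $\nu_1=\mathrm{Bin}(m,(1+\delta)/m)$. Every atom of either law has mass at least $m^{-m}\ge\epsilon$.

Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the integer nodes $x_l=lm/k$. They are $(C_k/m)$-Lipschitz on $[0,m]$, where $C_k$ depends only on $k$. A monotone coupling of the two binomials has expected difference $\delta$. For small $b_k$, therefore,
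$$g_l:=\mathbb E_{\nu_0}\ell_l-\mathbb E_{\nu_1}\ell_l\qquad\text{satisfies}\qquad|g_l|\le C_k\delta/m\le\epsilon/(k+1).$$
Obtain $\nu$ from $\nu_1$ by adding mass $g_l$ at each $x_l$. It is nonnegative. By interpolation, it agrees with $\nu_0$ on all polynomials of degree at most $k$. In particular, it is a probability law, and $\mathrm{TV}(\nu,\nu_1)\le\epsilon/2$.

**Hard instances.** Let $D_0$ have $d$ independent bits of mean $1/m$. For a set $U$ of $m$ coordinates, define two laws that agree with $D_0$ outside $U$, with the bits in $U$ independent of the others.

- Under $P_U$, the bits in $U$ are independent with mean $(1+\delta)/m$.
- Under $D_U$, they are exchangeable and their sum has law $\nu$.

Then $\mathrm{TV}(D_U,P_U)\le\epsilon/2$. By moment matching, any $k$ bits have the same joint law under $D_U$ and $D_0$. Hence the functions $G_U=D_U/D_0-1$ and $G_{U'}$ are orthogonal in $L^2(D_0)$ whenever $|U\cap U'|\le k$. Also, $\|G_U\|_2^2\le m^m\le1/\epsilon$.

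For large $n$, choose a prime $q\in[d/(2m),d/m]$, so that $q\ge m$. The graphs of polynomials of degree at most $k$ over $\mathbb F_q$, evaluated at $m$ fixed points, give $q^{k+1}$ sets $U$ with pairwise intersections of size at most $k$.

For two such sets, $|U\setminus U'|\ge m/2$. The event that all bits in $U\setminus U'$ vanish shows that
$$\mathrm{TV}(P_U,P_{U'})\ge\tfrac14(1-e^{-\delta/2})\ge\delta/16.$$
Replace each $P_U$ by a PL model within TV distance $\min\{\epsilon/2,\delta/1000\}$. Each resulting model is within $\epsilon$ of its $D_U$, and no distribution is within $\delta/40$ of two of them.

**Indistinguishability.** The oracle answers $\mathbb E_{D_0}\varphi$ whenever this answer is valid. By Bessel's inequality, it is invalid for at most $n^{2k/3}/\epsilon$ sets $U$ per query.

Fix the algorithm's random choices and run it with the answers from $D_0$. All these answers are valid for all but $n^k/\epsilon=o(q^{k+1})$ of the sets. The resulting output is within $\delta/40$ of at most one target. For a uniformly random $U$, the success probability therefore tends to zero as $n\to\infty$. Since $\delta=b_k\epsilon m$, this proves the theorem. ∎
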